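# The Exact Injectivity Length of Generic Matrix Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the products of generic matrices fill the matrix algebra. In the main theorem, we show that for all $d\ge2$, $D$ and $L$, the products of length $L$ of $d$ generic $D\times D$ matrices span a space of dimension exactly $\min(d^L,D^2)$. In particular, a generic translation invariant matrix product state becomes injective on $\lceil 2\log_d D\rceil$ sites, the fewest that dimension counting allows. This proves a conjecture made by Pérez-García, Verstraete, Wolf and Cirac in 2007. The best previous bound was $2\lceil\log_d D\rceil$, which follows from a theorem of Klep and Špenko on products of even length. We settle the odd lengths by perturbing a shift model that comes from the realization theory of hidden Markov models.

## I. Introduction

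### A. Background

Matrix product states (MPS) are the standard description of quantum spin chains with limited entanglement. A translation invariant MPS with physical dimension $d$ and bond dimension $D$ is specified by $d$ complex $D\times D$ matrices $A_0,\dots,A_{d-1}$. Much of its structure is governed by the spaces
$$S_L(A)=\operatorname{span}\{A_{c_1}A_{c_2}\cdots A_{c_L}\}.$$
The MPS is *injective* on $L$ sites if $S_L(A)$ contains every matrix. On a long enough ring it is then the unique ground state of a Hamiltonian whose terms act on $L+1$ sites [1].

There are two basic questions about matrices in general position:

1. **(Injectivity length)** What is the smallest $L$ with $\dim S_L(A)=D^2$?
2. **(Growth)** For smaller $L$, are the $d^L$ products linearly independent?

Counting gives $\dim S_L(A)\le\min(d^L,D^2)$, so injectivity requires $L\ge2\log_dD$. It was conjectured in [1] that this condition is also sufficient for generic matrices; see [2, Section 5.1] for the history. The difficulty is that every site carries the same matrices. For other tensor networks, the generic rank is known to fall below the analogous counting bound [8], [9].

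In this work, we show that the counting bound is attained for all $d$, $D$ and $L$.

### B. Organization

Section II formulates the problem. In Section III, we state the main theorem and its consequences for quantum channels and higher dimensional lattices.

The conjecture was proved in [1] for $d=D=2$, and was otherwise supported numerically. An argument with quantum expanders gave a length of about $8\log_dD$ for $d>16$ and large $D$ [4]. The closest earlier result is due to Klep and Špenko [3], who showed that generic products of length $2m$ span the matrix algebra when $D\le d^m$. Jia and Capel [2] deduced the bound $2\lceil\log_dD\rceil$ for MPS. At an odd length $2m+1$, the theorem of [3] gives spanning for $D\le d^m$ and independence for $D\ge d^{m+1}$. Theorem 1 shows that the transition is exactly at $D=d^{m+1/2}$. The worst case length, known as the quantum Wielandt problem [6], [7], is a separate question that we do not address.

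In Section IV, we construct an instance that attains the bound. The starting point is an idea of Huang, Ge, Kakade and Dahleh [5]. To show that windows of logarithmic size determine a generic hidden Markov model, they take the transition matrix to be a shift. Each state is then represented by a tensor product of consecutive output vectors, and these products are independent once their length is logarithmic.

A shift supplies $D$ independent tensors, while we need up to $D^2$. We obtain the others by adding small jumps between states. Their sizes are ordered so that, in the limit, only the jumps at the middle site keep their dependence on the parameters. These can be chosen separately, which removes the obstacle of translation invariance, and Rado's transversal theorem [10] completes the argument. The use of leading monomials for this problem goes back to [3].

Appendix A treats three small cases, Appendix B contains the proofs, and Appendix C states the results that we quote.

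## II. Generic rank problem formulation

In this section, we first describe matrix products in terms of paths, and then define the generic rank.

### A. Preliminaries on MPS

Let $H=\mathbb C^d$, with basis $\mathbf e_0,\dots,\mathbf e_{d-1}$, and write $x_+=\max(x,0)$. We index rows and columns by the *states* $0,\dots,D-1$. For a word $w=c_1\cdots c_L$, let $A_w=A_{c_1}\cdots A_{c_L}$.

We view the tuple $A$ as one $D\times D$ matrix with entries $A(i,j)=\sum_c(A_c)_{ij}\,\mathbf e_c\in H$. Its powers are sums over paths:
$$A^L(i,j)=\sum_{i_1,\dots,i_{L-1}}A(i,i_1)\otimes A(i_1,i_2)\otimes\cdots\otimes A(i_{L-1},j)\in H^{\otimes L}.$$
The coordinate of $A^L(i,j)$ at $w$ is $(A_w)_{ij}$. Since row rank equals column rank,
$$\dim S_L(A)=\dim\operatorname{span}\{A^L(i,j):0\le i,j<D\}.\tag{1}$$

### B. Problem formulation

**Definition 1 (Generic rank).** Let $\rho(d,D,L)$ be the maximum of $\dim S_L(A)$ over all $d$-tuples of $D\times D$ matrices.

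The dimension in (1) is the rank of a matrix whose entries are polynomials in $A$. It therefore equals $\rho(d,D,L)$ outside a proper algebraic subset, which has measure zero. To bound the generic rank from below, it is enough to find one instance.

## III. The generic rank of matrix products

### A. Main theorem

**Theorem 1 (Maximal rank).** For all $d\ge2$, $D\ge1$ and $L\ge1$,
$$\rho(d,D,L)=\min(d^L,D^2).$$

**Corollary 1 (Injectivity length).** Let $d,D\ge2$.

1. Almost every translation invariant MPS has injectivity length exactly $\lceil2\log_dD\rceil$.
2. Let $\Phi$ be the quantum channel whose $d$ Kraus operators are the blocks of a Haar random isometry $\mathbb C^D\to\mathbb C^{dD}$. Almost surely, $\Phi^L$ has Kraus rank $\min(d^L,D^2)$ for every $L$.
3. Let $d=g^\nu$ for integers $g\ge2$ and $\nu\ge1$. For almost every translation invariant projected entangled pair state on $\mathbb Z^\nu$, the smallest injective cube has side $\lceil2\nu\log_dD\rceil$.

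In part 3, a cube is injective if contracting its tensors gives an injective map from the boundary bonds to the physical sites. A logarithmic bound in this setting was obtained in [2].

### B. Reduction to the critical range

**Lemma 1 (Reduction).** It suffices to prove Theorem 1 when $d$ is not a perfect square and
$$L=2m+1,\qquad m\ge1,\qquad N<D\le\lceil\sqrt d\,N\rceil,\qquad\text{where }N=d^m.\tag{2}$$

From now on we assume these conditions, and set
$$s=D-N,\qquad h=m+1,\qquad G=D-h.$$
Note that $1\le s\le(d-1)N$. Also $h\le N$, so $s\le G$, and both inequalities are strict when $d\ge3$. We call the $h$ states $0,\dots,m$ the *head*. The other $G$ states form the *tail* $\mathcal J=\{m+1,\dots,D-1\}$.

## IV. Construction of an instance

### A. The shift and its windows

Given vectors $o_0,\dots,o_{D-1}\in H$ and a scalar $\gamma$, define the shift $B$ by
$$B(0,0)=\gamma\,o_0,\qquad B(j-1,j)=o_j\quad(1\le j<D),$$
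with all other entries zero. The shift in [5] is a cycle. We use a path that starts at a loop, so that the states are ordered and each still has a unique past of every length.

Set $o_j=o_0$ for $j<0$, and define the *windows*
$$v_j^{(p)}=o_{j-p+1}\otimes\cdots\otimes o_j,\qquad v_j=v_j^{(m)},\qquad u_i=v_{i+m}\quad(0\le i\le G),$$
with $v_j^{(0)}=1$. Then
$$B^p(i,j)=\begin{cases}\gamma^{(p-j)_+}\,v_j^{(p)}&\text{if }i=(j-p)_+,\\0&\text{otherwise.}\end{cases}\tag{3}$$

We choose the vectors $o_j$ along a backward orbit of a polynomial, in the manner of the torsion points of Lubin and Tate [11]. Let $\tau>0$ be small and let $f(z)=z^d-\tau^{d-1}z$. Put $z_j=0$ for $j\le0$ and $z_1=\tau$. For $j\ge1$, let $z_{j+1}$ be the unique solution of $f(z)=z_j$ in $(\tau,\infty)$. Then $f(z_j)=z_{j-1}$ for every $j$. We take
$$o_j=(1,z_j,\dots,z_j^{d-1}),$$
so that $o_j=\mathbf e_0$ for $j\le0$.

For $1\le n\le d$, define $\kappa_n=dN-nh-G$ and
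$$Y_n=\operatorname{span}\Big(\{\mathbf e_c\otimes v_j:0\le c<n,\ 0\le j\le m\}\cup\{o_{j-m}\otimes v_j:j\in\mathcal J\}\Big).$$
In particular, $Y_1$ is spanned by the $D$ windows $v_j^{(m+1)}$.

**Lemma 2 (Ranks of windows).** The following hold for all sufficiently small $\tau$.

1. For $0\le p\le m$, any $d^p$ of the windows $v_0^{(p)},\dots,v_{D-1}^{(p)}$ form a basis of $H^{\otimes p}$.
2. Suppose $\kappa_n\ge0$. Then the $nh+G$ listed generators of $Y_n$ are independent. For every $T\subseteq\mathcal J$ of size $t$, the dimension of $\sum_{j\in T}H\otimes v_j$ modulo $Y_n$ is
$$r_n(t)=\min\big\{\kappa_n,\ n\min(t,N-h)+(d-n)\min(t,N)-t\big\}.\tag{4}$$

We fix such a value of $\tau$.

### B. Perturbing the shift

By (3), column $j$ of $B^L$ is supported on the single row $i_j=(j-L)_+$. The next definition describes what a perturbation can add to that column.

**Definition 2 (Jump pattern).** A jump pattern assigns to each state $j$ a set $I_j\subseteq\{0,\dots,G\}\setminus\{i_j\}$ of size $s$, together with vectors $x_{ij}\in H$ for $i\in I_j$. For the head states we require that $I_j=\{1,\dots,s\}$ and that $x_{ij}=x_i$ does not depend on $j$. The *space of the pattern* is $W=\sum_jW_j$, where
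$$W_j=H^{\otimes m}\otimes v_j^{(m+1)}+\operatorname{span}\{u_i\otimes x_{ij}\otimes v_j:i\in I_j\}.\tag{5}$$

**Lemma 3 (Degeneration).** Every jump pattern satisfies $\rho(d,D,L)\ge\dim W$.

The idea is to make early jumps dominate late ones. In each column, the unperturbed path and the paths that jump before the middle site all lie in the first summand of (5), which has dimension $N$. They fill this summand, so their parameters drop out of the limit. The remaining $s$ rows must jump at the middle site.

### C. Choosing the jumps

**Lemma 4 (Existence of a pattern).** Unless $d=2$ and $m\le2$, there is a jump pattern with $\dim W=\min(d^L,D^2)$.

For $j$ in the tail, the vectors $x_{ij}$ can be chosen separately. Lemma 4 is thus a transversal problem, and formula (4) supplies the rank inequalities that it needs. The cases excluded from the lemma are $d=2$ with $(D,L)=(3,3),(5,5),(6,5)$.

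## V. Conclusion

In this paper, we showed that products of generic matrices of a given length are as independent as dimension counting permits. This determines the injectivity length of almost every translation invariant MPS, and the Kraus rank of every power of a Haar random channel. In lattice dimension $\nu\ge2$, our exact result requires $d$ to be a $\nu$-th power; other physical dimensions are not settled here.

## Appendix A. Three small cases

Let $d=2$. We use weighted generalized de Bruijn graphs [12]. The only entry in row $i$ of $A_c$ that may be nonzero is a free weight in column $2i+c\bmod D$.

Let $[w]$ be the integer with binary expansion $w$. Row $i$ of $A_w$ is supported on column $2^Li+[w]\bmod D$, and we collect these $D$ entries in a vector $a_w$. Words with different residues $[w]\bmod D$ have disjoint supports. Hence $\dim S_L(A)$ is the sum, over the residues, of the ranks of the corresponding vectors $a_w$.

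To bound these ranks for generic weights, we may specialize the weights separately for each residue. The symmetry $i\mapsto-1-i$, $c\mapsto1-c$ shows that the residues $r$ and $2^L-1-r$ have the same generic rank. By *loop weights* we mean weight $x$ on the loop at $0$, weight $y$ on the loop at $D-1$, and weight $1$ on every other edge, with $x,y$ generic.

**The case $(D,L)=(3,3)$.** With loop weights, residue $0$ gives the independent vectors
$$a_{000}=(x^3,1,1),\qquad a_{011}=(x,y^2,1),\qquad a_{110}=(x,1,y^2).$$
Residue $1$ follows by symmetry. Residue $2$ gives $a_{010}=(x,y,x)$ and $a_{101}=(y,x,y)$. The total rank is $8$.

**The case $(D,L)=(5,5)$.** Give weight $0$ to the edge leaving state $1$ with letter $0$, and weight $1$ to all other edges. Each $a_w$ is then the indicator vector of a set of states, listed below after the word.

| Residue | Words and supports |
|---|---|
| 1 | 00001: {0}; 10000: {2}; 00110: {0,2,4}; 01011: {2,3,4}; 11111: {0,1,2,3,4} |
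| 2 | 00010: {2}; 10001: {2,3}; 01100: {2,3,4}; 00111: {0,2,4}; 10110: {1,2,3,4} |
| 3 | 01000: {4}; 10010: {3,4}; 00011: {0,2}; 10111: {1,2,3,4}; 11100: {0,1,4} |

Each line has rank $5$. Residues $0$ and $4$ follow by symmetry, so the total rank is $25$.

**The case $(D,L)=(6,5)$.** First consider words of length $4$, with loop weights, and keep only the rows $0,2,4$.

| Residue | Words and restricted vectors |
|---|---|
| 0 | 0000: $(x^4,1,1)$; 0110: $(x,1,y)$; 1100: $(x,y,1)$ |
| 1 | 0001: $(x^3,1,1)$; 0111: $(x,1,y^2)$; 1101: $(1,y,1)$ |
| 2 | 0010: $(x^2,1,1)$; 1000: $(1,1,x^2)$; 1110: $(1,y^2,1)$ |
| 3 | 0011: $(x^2,y,1)$; 1001: $(1,1,x)$; 1111: $(1,y^3,1)$ |
| 4 | 0100: $(x,x,1)$; 1010: $(1,1,1)$ |
| 5 | 0101: $(x,1,1)$; 1011: $(y,1,1)$ |

The vectors in each line are independent. So for generic weights, the tensors $A^4(i,j)$ with $i$ even span $H^{\otimes4}$. By symmetry, so do those with $i$ odd.

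The states $i$ and $i+3$ have the same two successors. Thus $A^5(i,j)$ and $A^5(i+3,j)$ are combinations of $\mathbf e_0\otimes A^4(2i,j)$ and $\mathbf e_1\otimes A^4(2i+1,j)$, and the $2\times2$ matrix of coefficients is generically invertible. It follows that the tensors $A^5(i,j)$ span $H^{\otimes5}$, and the rank is $32$.

## Appendix B. Proofs

**(Proof of Lemma 1)**

The case $L=1$ is immediate. Padding matrices with zeros shows that $\rho$ is nondecreasing in $D$. If $S_L$ is the full algebra, then so is $S_{L+1}=S_1S_L\supseteq S_1S_{L-1}=S_L$.

For $L=2m$, Lemma 5 proves the theorem when $D\le d^m$, and padding from $D=d^m$ proves it for larger $D$. If $d=g^2$, take as the $d$ matrices all products of two members of a generic $g$-tuple. This gives $\rho(d,D,L)\ge\rho(g,D,2L)=\min(d^L,D^2)$.

Finally, let $L=2m+1$ with $m\ge1$. If $D\le N$, the products of length $2m$ already span. If $D>\lceil\sqrt dN\rceil$, we pad from $D=\lceil\sqrt dN\rceil$. ∎

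**(Proof of Lemma 2)**

For $j\ge1$ we have $z_{j+1}^d>z_j\ge\tau$, so $\tau/z_{j+1}\to0$ as $\tau\to0$. Since $z_j=z_{j+1}^d\big(1-(\tau/z_{j+1})^{d-1}\big)$, induction gives
$$z_j=\tau^{\alpha_j}(1+o(1)),\qquad\alpha_j=d^{1-j}\qquad(j\ge1).\tag{6}$$
In particular, $z_0,\dots,z_{D-1}$ are distinct for small $\tau$.

The coordinates of $v_j^{(p)}$ are the values at $z_j$ of the polynomials $\prod_{k<p}(f^{\circ k})^{c_k}$, where $0\le c_k<d$ and $f^{\circ k}$ is the $k$-th iterate. Their degrees $\sum_kc_kd^k$ run through $0,\dots,d^p-1$. So $v_j^{(p)}$ is the evaluation at $z_j$ of polynomials of degree less than $d^p$. Part 1 follows by interpolation.

For part 2, we compute the annihilator of $Y_n+\sum_{j\in T}H\otimes v_j$. It consists of the tuples $(g_0,\dots,g_{d-1})$ of polynomials of degree less than $N$ such that:

- every $g_c$ is divisible by $P_T=\prod_{j\in T}(z-z_j)$;
- for $c<n$, $g_c$ is also divisible by $Q=\prod_{j=0}^m(z-z_j)$;
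- $\sum_cz_{j-m}^c\,g_c(z_j)=0$ for every $j\in\mathcal J\setminus T$.

After the first two conditions, $g_c$ is a combination of the polynomials $P_TQz^k$ with $0\le k<N-t-h$ if $c<n$, and of $P_Tz^k$ with $0\le k<N-t$ if $c\ge n$.

The third condition consists of $G-t$ linear equations. Divide equation $j$ by $P_T(z_j)\ne0$. For $j\in\mathcal J$, (6) gives $z_{j-m}=z_j^N(1+o(1))$ and $Q(z_j)=z_j^h(1+o(1))$. Hence the coefficient of the unknown $(c,k)$ is $\tau^{\alpha_jE}(1+o(1))$, where $E=cN+h+k$ for $c<n$ and $E=cN+k$ for $c\ge n$.

The exponents $E$ are distinct, and so are the $\alpha_j$. By the strict rearrangement inequality, every square minor has exactly one term of lowest order in $\tau$. So the system has maximal rank for small $\tau$, and the annihilator has dimension
$$\big(n(N-t-h)_++(d-n)(N-t)_+-(G-t)\big)_+.$$
For $t=0$ this is $\kappa_n$, so $\dim Y_n=nh+G$. Subtracting the displayed dimension from $\kappa_n$ gives (4). There are finitely many pairs $(n,T)$, so one small $\tau$ serves for all of them. ∎

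**(Proof of Lemma 3)**

Let $K=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{d-1})$, so that $H=\mathbb Co_j\oplus K$ for every $j$. Subtracting a multiple of $o_{j-m}$ from $x_{ij}$ does not change $W_j$. We may therefore assume that $x_{ij}\in K$.

Let $X$ be a $D\times D$ matrix with entries in $K$, whose coordinates are indeterminates. For fixed sets $I_j$, the dimension of $W$ is largest for generic vectors, so it suffices to treat
$$x_{ij}=X\big(i+m,(j-m)_+\big)$$
at a generic value of $X$.

We will use the following consequence of Lemma 2(1):

> (∗) Let $p\le m$ and fix a state $b$. Any $d^p(d-1)$ or fewer of the vectors $v_a^{(p)}\otimes X(a,b)$, with distinct states $a$, are independent for generic $X$.

To see this, split the states $a$ into $d-1$ groups of size at most $d^p$, and put $X(a,b)=\mathbf e_c$ on group $c$.

Let $\eta_j$ be the exterior product of a fixed basis of $F_j=H^{\otimes m}\otimes v_j^{(m+1)}$. By (∗), the element
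$$\omega_j^*=\eta_j\wedge\bigwedge_{i\in I_j}(u_i\otimes x_{ij}\otimes v_j)$$
is nonzero. Thus $W_j$ generically has dimension $D$, with Plücker vector $\omega_j^*$.

Now put $A=B+X$ and $\omega_j=\bigwedge_{i=0}^{D-1}A^L(i,j)$. This is a polynomial in $X$ and $\gamma$. We show that, for one ordering of the monomials, the lowest part of every $\omega_j$ is a nonzero multiple of $\omega_j^*$.

*Step 1: Paths with one jump.* Call $a$ the *source* and $b$ the *target* of $X(a,b)$. Fix a column $j$. The entry in row $i_j$ has constant term $\gamma^{(L-j)_+}v_j^{(L)}$ as a polynomial in $X$. The other entries have no constant term. By (3), their linear terms are $\sum_{p=0}^{2m}y_p(i)$, where
$$y_p(i)=\gamma^{(2m-p-j)_+}\sum_aB^p(i,a)\otimes X(a,b_p)\otimes v_j^{(2m-p)},\qquad b_p=(j-2m+p)_+.\tag{7}$$
For $i\ge1$, the only source is $a=i+p$, with $B^p(i,a)=v_a^{(p)}$; the term is zero if $i+p\ge D$. For $i=0$, all sources $a\le p$ occur, and those with $a<p$ carry an extra positive power of $\gamma$.

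We call $p$ the *level*. The vector $y_p(i)$ lies in
$$E_p=H^{\otimes p}\otimes K\otimes v_j^{(2m-p)},\qquad\dim E_p=d^p(d-1).$$
Repeated use of the splittings $H=\mathbb Co_k\oplus K$ gives
$$F_j=\mathbb Cv_j^{(L)}\oplus E_0\oplus\cdots\oplus E_{m-1}.\tag{8}$$

The lowest possible degree of $\omega_j$ in $X$ is $D-1$. The part of that degree is a sum over assignments of a level $p(i)$ to each row $i\ne i_j$. An assignment contributes zero if it puts more than $\dim E_p$ rows at some level $p$, and we discard such assignments.

Call an assignment *standard* if it puts exactly $\dim E_p$ rows at each level $p<m$, which accounts for $N-1$ rows, and puts the other $s$ rows at level $m$.

*Step 2: The lower levels can be filled.* Let $P$ be the set of the $N-1$ rows outside $I_j\cup\{i_j\}$. By (8),
$$v_j^{(L)}\wedge\bigwedge_{i\in P}\Big(\sum_{p<m}y_p(i)\Big)=\Delta_j\,\eta_j$$
for a scalar polynomial $\Delta_j$. We claim that $\Delta_j\ne0$.

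Expand the left side over the assignments of $P$ that fill each level $p<m$. The prefactors in (7) contribute the same power of $\gamma$ to all of them. Remove that power and set $\gamma=0$. Then row $i$ at level $p$ has the single source $i+p$.

Grade monomials by the sum of the squares of their sources, which here equals $\sum_i(i+p(i))^2$. The multiset of levels is fixed. By the rearrangement inequality, this sum is minimized by exactly one assignment, the one in which $p(i)$ is nonincreasing in $i$. Call it the *sorted* assignment.

In the sorted assignment, a row at level $p$ is followed by at least $d^p-1\ge p$ rows of $P$. So $i+p(i)\le D-1$ for every $i\in P$. Its term is, up to a nonzero constant, a product of one determinant for each level, and each determinant is a nonzero polynomial by (∗). No other assignment can cancel this term, which proves the claim.

*Step 3: Ordering the monomials.* For a monomial in $X$ and $\gamma$, count its factors from $X$ with multiplicity. For $1\le b\le G$, let $\pi_b$ be the number of factors with target $b$ whose source is not in $I_{b+m}+m$. Give the monomial the weight
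$$\Big(\deg_X,\ \ \sum\text{targets},\ \ \pi_G,\dots,\pi_1,\ \ -\deg_\gamma,\ \ \sum\text{sources}^2\Big),\tag{9}$$
and compare weights lexicographically. This ordering does not depend on the column.

Suppose that $j$ is in the tail. Then
$$b_0\le\cdots\le b_{m-1}<b_m=j-m<b_{m+1}<\cdots<b_{2m}.$$
Among the terms of degree $D-1$, the sum of the targets is therefore minimal exactly for the standard assignments. For these, $\pi_b=0$ whenever $b>j-m$.

Moreover, $\pi_{j-m}=0$ exactly when all $s$ rows at level $m$ use sources in $I_j+m$. At level $m$, the source $i+m$ is available only to row $i$. So these rows must be the rows of $I_j$, and they contribute the vectors $u_i\otimes x_{ij}\otimes v_j$.

The terms just described sum to $\pm\gamma^{(L-j)_+}\Delta_j\,\omega_j^*$, which is nonzero by Step 2. Every other term has larger weight than each of them. Since $\omega_j^*$ is homogeneous for (9), the lowest part of $\omega_j$ is a nonzero scalar polynomial times $\omega_j^*$.

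Suppose next that $j$ is in the head, so $i_j=0$. The sum of the targets is zero exactly when only the levels $p\le2m-j$ are used. This range includes $0,\dots,m$. For such assignments all $\pi_b$ vanish, and the degree in $\gamma$ is a constant minus $\sum_ip(i)$. It is largest exactly for the standard assignments.

The last coordinate of (9) then selects the assignment that is nonincreasing on the rows $1,\dots,D-1$. This assignment puts $I_j=\{1,\dots,s\}$ at level $m$ and is sorted on $P$. By Step 2, its term is again a nonzero scalar polynomial times $\omega_j^*$.

*Step 4: Passing to the limit.* Only finitely many monomials occur. We can therefore replace (9) by a single integer weight, additive in the variables, that orders them in the same way.

Fix generic values of $X$ and $\gamma$, and multiply each variable by $\lambda$ raised to its weight. By Step 3, as $\lambda\to0$, the span of column $j$ of $A^L$ converges to $W_j$ in the Grassmannian of $D$-dimensional subspaces. This holds for all $j$ simultaneously. The dimension of a sum of subspaces is lower semicontinuous, so (1) gives $\dim S_L(A)\ge\dim W$ for small $\lambda\ne0$. ∎

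**(Proof of Lemma 4)**

Put $R=dN-D$, so that $\kappa_1=R$ and $\kappa_2=R-h$. Define
$$q=\min(d^L,D^2)-ND-hs=\min(sG,\ NR-hs).\tag{10}$$
The space $W$ contains $H^{\otimes m}\otimes Y_1$, which has dimension $ND$. We will obtain $hs$ further dimensions from the head and $q$ from the tail. A *cell* is a pair $(i,j)$ with $j\in\mathcal J$ and $i\in I_j$.

*Part 1: The case $d\ge5$ and $s\ge N$.*

Let $n=\lceil D/N\rceil$ and $\kappa=\kappa_n=dN-D-(n-1)h$. Note that $n-1<\sqrt d$. We first check that, unless $(d,m,D)=(5,1,12)$,
$$\kappa\ge2N,\qquad\kappa\ge G+s-N.\tag{11}$$
The second inequality is equivalent to $(d+2)N-3D\ge(n-2)h$.

Write $\sigma=\sqrt d$. If $m\ge2$ or $d\ge7$, then $(\sigma-2)N\ge h+3/(\sigma-1)$. By monotonicity, it is enough to check this at $(d,m)=(5,2)$ and $(7,1)$. Using $D<\sigma N+1$, we obtain
$$(d+2)N-3D>(\sigma-1)(\sigma-2)N-3\ge(\sigma-1)h\ge(n-2)h,$$
$$\kappa>(d-\sigma)N-1-\sigma h>\sigma N.$$
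For $(d,m)=(6,1)$ we have $D\le15$ and $n\le3$, so $(d+2)N-3D\ge3$ and $\kappa\ge17$. For $(d,m)=(5,1)$ and $D=10,11$, the pairs $(\kappa,G+s-N)$ are $(13,8)$ and $(10,10)$. This proves (11). In the remaining case $(5,1,12)$, we have $\kappa=9$.

On the head, take $x_i=\mathbf e_{\lceil i/N\rceil}$. Let $U$ be spanned by $H^{\otimes m}\otimes Y_1$ and the $hs$ head vectors $u_i\otimes x_i\otimes v_j$. At most $N$ rows share the same $x_i$. Lemma 2 therefore gives
$$\dim U=ND+hs,\qquad U\subseteq H^{\otimes m}\otimes Y_n.$$

On the tail, let $I_j=\{1,\dots,s+1\}\setminus\{i_j\}$ if $1\le i_j\le s+1$, and let $I_j=\{1,\dots,s\}$ otherwise. Select any $q$ of the $sG$ cells. By Rado's theorem (Lemma 6), it suffices to show that, for every set $J$ of selected cells, the space
$$V_J=\sum_{(i,j)\in J}u_i\otimes H\otimes v_j$$
has dimension at least $|J|$ modulo $U$.

Let $t_1\ge\cdots\ge t_{s+1}$ be the numbers of cells of $J$ in the rows, arranged in decreasing order, and let $\theta=t_N$. If $\theta\ge N$, then $V_J=H^{\otimes L}$ by Lemma 2(1). Its dimension modulo $U$ is then at least $q\ge|J|$.

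Suppose that $\theta\le N-1$. The function $r_n$ is concave, with $r_n(0)=0$ and $r_n(t)=\kappa$ for $N\le t\le G$. Hence $r_n(t)\ge\kappa\min(1,t/N)$ for $0\le t\le G$. The vectors $u_i$ of the $N$ fullest rows form a basis. Working modulo the larger space $H^{\otimes m}\otimes Y_n$, we see that the dimension in question is at least $\sum_{k\le N}r_n(t_k)$. Each of the other rows has at most $\theta$ cells, so it remains to show that
$$\sum_{k\le N}\big(r_n(t_k)-t_k\big)\ge(s+1-N)\,\theta.\tag{12}$$

The term $k=N$ is at least $\theta$, because $\kappa\ge2N$. We claim that each other term is at least $(s-N)\theta/(N-1)$.

- If $t_k>N$, the term is at least $\kappa-G\ge s-N$, and $\theta\le N-1$.
- If $t_k\le N$, the term is at least $(\kappa-N)\theta/N$. By (11) and $G\ge s$, we have $\kappa-N\ge2(s-N)$, and $2/N\ge1/(N-1)$.

Summing these bounds proves (12).

In the case $(d,m,D)=(5,1,12)$, we have $q=51$, and each of the rows $1,\dots,6$ contains nine cells. Select the $51$ cells from these six rows. The argument for $\theta\ge5$ is unchanged. For $\theta\le4$, only one row lies outside the five fullest, so the right side of (12) can be replaced by $\theta$. Formula (4) gives $r_3(t)=\min(4t,9)$ for integers $0\le t\le9$. Thus $r_3(t)\ge t$ in this range and $r_3(\theta)\ge2\theta$, as required.

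*Part 2: The cases $d\in\{2,3\}$, and $d\ge5$ with $s<N$.*

Here $s\le N$, and we take $x_i=\mathbf e_1$ on the head. Put $n(i)=2$ for $1\le i\le s$ and $n(i)=1$ otherwise. We will have $\kappa_2\ge0$ in every case below.

Suppose we can choose the sets $I_j$ and select $q$ cells so that:

- the selected cells lie in a set of at most $N$ rows that includes $1,\dots,s$;
- if row $i$ contains $\ell_i$ selected cells, then $r_{n(i)}(t)\ge t$ for all $t\le\ell_i$.

By Lemmas 2 and 6, we can then choose the vectors $x_{ij}\otimes v_j$ of the selected cells in row $i$ to be independent modulo $Y_{n(i)}$. The vectors $u_i$ of these rows extend to a basis of $H^{\otimes m}$. Decomposing $H^{\otimes L}$ along this basis gives $\dim W\ge ND+hs+q$, as required.

For $n\in\{1,2\}$, we have $r_n(t)\ge t$ whenever
$$t\le\min(G,\kappa_n),\qquad t\le N-h\ \text{ if }d=2,\qquad t\le2(N-h)\ \text{ if }(d,n)=(3,2).\tag{13}$$
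Indeed, by (4) we must check that $n\min(t,N-h)+(d-n)\min(t,N)\ge2t$. The left side equals $dt$ for $t\le N-h$, and equals $\kappa_n+G$ for $t\ge N$. In between it equals $n(N-h)+(d-n)t$, and (13) covers the cases with $d-n<2$.

We next describe how to place the cells. Let $s\le M\le\min(N,G)$, and let $\ell_1,\dots,\ell_M$ be integers between $0$ and $G-1$ with sum $q$. Consider a network in which row $i$ supplies $\ell_i$ units, each tail column accepts at most $s$ units, and row $i$ has an edge of capacity one to each tail column $j\ne i+L$.

A set of $k\le s$ rows can send at least $k(G-1)$ units. A set of $k>s$ rows can send $sG\ge q$ units, because each column excludes at most one row. By Lemma 7, the whole supply can be sent integrally. The edges used are the selected cells, and we complete each $I_j$ arbitrarily to an allowed set of size $s$.

It is therefore enough to find $M$ and integer capacities $0\le\beta_i\le G-1$, for $1\le i\le M$, such that $\sum_i\beta_i\ge q$ and $t=\beta_i$ satisfies (13) with $n=n(i)$.

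(a) *Suppose $d\ge5$ and $s<N$, or $d=3$ and $2s\le N$.* Then $2D\le dN$, which means that $G\le\kappa_2$. Take $M=s+1$ and $\beta_i=G-1$. For $d=3$, the last condition in (13) reads $s+h\le N+1$, and it holds because $h\le(N+1)/2$. Finally,
$$\sum_i\beta_i=sG+(G-s-1)\ge q.$$

(b) *Suppose $d=3$ and $2s>N$.* Then $h\le s\le N$ and $R=2N-s\ge h$. Take $M=N$, with $\beta_i=R-h$ for $i\le s$ and $\beta_i=\min(R,G-1)$ for $i>s$. The inequalities $R-h\le G-1$ and $R-h\le2(N-h)$ follow from $2s>N$ and $s\ge h$, respectively.

If $R\le G-1$, then $\sum_i\beta_i=NR-hs\ge q$. Otherwise $2s\le N+h$. For $N=3$ this forces $s=2$, and the sum is $6=sG$. For $N\ge9$ we have $N-s\ge(N-h)/2\ge h$ and $G-1\ge s$, so
$$\sum_i\beta_i\ge s(G-h)+(N-s)(G-1)\ge sG.$$

(c) *Suppose $d=2$ and $m\ge3$.* Then $R=N-s\ge h$ by (2). Take $M=\min(N,G)$, with $\beta_i=R-h$ for $i\le s$ and $\beta_i=\min(R,N-h)$ for $i>s$. All capacities are at most $N-h\le G-1$, and (13) holds.

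If $s\ge h$, then $M=N$ and $\sum_i\beta_i=NR-hs\ge q$. If $s<h$, then $M=G$ and
$$\sum_i\beta_i=s(N-s-h)+(N-h)^2=sG+(N-h)^2-2s^2.$$
This is at least $sG$ when $m\ge4$, since then $N-h\ge2m\ge2s$. It is also at least $sG$ when $m=3$ and $s\le2$.

Only $m=3$, $s=3$ remains, that is, $D=11$ and $L=7$. Here we use the eight rows $0,\dots,7$, and select all $q=21$ cells of the following pattern.

| $j$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $I_j$ | 1,4,5 | 2,6,7 | 3,4,5 | 4,6,7 | 0,5,6 | 0,4,7 | 0,5,6 |

No set $I_j$ contains $i_j=(j-7)_+$. Each of the rows $1,2,3$ has one cell, and $\kappa_2=1$. Every other row has at most $4=N-h$ cells, and $\kappa_1=5$. So (13) holds for every row. ∎

**(Proof of Theorem 1)**

The upper bound follows by counting. By Lemma 1, we may assume (2) with $d$ not a square. Lemmas 3 and 4 give the matching lower bound unless $d=2$ and $m\le2$. In that case, (2) leaves only $(D,L)=(3,3),(5,5),(6,5)$, which are settled in Appendix A. ∎

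**(Proof of Corollary 1)**

Part 1 is immediate from Theorem 1.

For part 2, the Kraus rank of $\Phi^L$ is $\dim S_L(A)$, where $A$ is the tuple of Kraus operators. The isometry consists of the first $D$ columns of a Haar random unitary matrix. The unitary group is Zariski dense in the space of complex matrices, so a nonzero minor from Theorem 1 does not vanish identically on it. A nonzero real analytic function on this connected group has a zero set of Haar measure zero. We then take the union over the countably many values of $L$.

For part 3, a cube of side $L$ has $2\nu L^{\nu-1}$ boundary bonds and $L^\nu$ sites. Injectivity therefore requires $D^{2\nu}\le d^L$. Conversely, this inequality says that $D^2\le g^L$, so Theorem 1 gives a $g$-tuple that is injective on $L$ sites. Take as the site tensor the product of $\nu$ copies of this tuple, one along each lattice direction. The map of the cube is then a tensor product of $\nu L^{\nu-1}$ injective maps, one for each lattice line. This gives one injective instance, and hence almost all instances are injective. ∎

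## Appendix C. Auxiliary lemmas

**(Products of even length)**

**Lemma 5 (Klep and Špenko [3]; see also [2, Theorem 1]).** Let $d\ge2$, $m\ge1$ and $D\le d^m$. For a generic $d$-tuple of complex $D\times D$ matrices, the products of length $2m$ span all $D\times D$ matrices.

**(Transversals and flows)**

**Lemma 6 (Rado's theorem [10]).** Let $V_1,\dots,V_k$ be subspaces of a finite dimensional vector space. There are linearly independent vectors $w_1\in V_1,\dots,w_k\in V_k$ if and only if $\dim\sum_{i\in J}V_i\ge|J|$ for every $J\subseteq\{1,\dots,k\}$.

**Lemma 7 (Integral max-flow min-cut, bipartite form [13]).** Consider a finite simple bipartite graph between rows and columns, with nonnegative integers $\ell_i$ attached to the rows, and let $s\ge0$ be an integer. For a set $Z$ of rows, let $\deg_Z(j)$ be the number of neighbors of column $j$ in $Z$. There is a subgraph with degree exactly $\ell_i$ at each row $i$, and degree at most $s$ at each column, if and only if
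$$\sum_{i\in Z}\ell_i\le\sum_j\min\big(s,\deg_Z(j)\big)\qquad\text{for every set }Z\text{ of rows.}$$
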